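# The Sample Complexity of Every Signal in Robust One-bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for one-bit compressed sensing with Gaussian measurements whose sample complexity is an explicit function of the sorted magnitudes of the signal. The algorithm is not told the sparsity, the link function, the noise level or the target error. For noiseless, logistic and probit measurements, with or without random sign flips, we prove a lower bound that matches this function up to universal constants, signal by signal. In particular, under random flips, $\Theta(s/\epsilon+s\log(ed/s))$ measurements are necessary and sufficient to recover a $d$-dimensional signal with $s\ge2$ nonzero entries of comparable size to error $\epsilon$. Earlier bounds for such signals either grow like $1/\epsilon^2$ or multiply $1/\epsilon$ by $s\log(d/s)$. The upper bound holds for every link with positive correlation and tolerates adversarial flips.

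## 1. Introduction

One-bit compressed sensing (Boufounos & Baraniuk, 2008) asks for a unit vector $x\in\mathbb R^d$, given Gaussian vectors $u_1,\dots,u_n$ and possibly noisy versions of the bits

$$y_i=\operatorname{sign}\langle u_i,x\rangle,\qquad i=1,\dots,n.$$

Most guarantees depend on $x$ only through its sparsity. Zhu & Gu (2015) showed that the magnitudes of the entries matter as well. Let $\gamma$ be the correlation between $y_i$ and $\langle u_i,x\rangle$. If $x$ has $s_1$ entries above a threshold of order $\gamma^{-1}\sqrt{\log d/n}$ and $s_2$ other nonzero entries, their Theorem 4.5 gives

$$\|\widehat x-x\|_2\lesssim\frac1\gamma\sqrt{\frac{s_1+s_2\log d}{n}}.\tag{1.1}$$

This bound distinguishes only two kinds of entries, and it decays like $n^{-1/2}$ even without noise. Later algorithms reach the decay $n^{-1}$, up to logarithms, but they pay a logarithm of the dimension for every entry.

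In this paper we determine how many measurements each signal needs. Let $x_{(1)}\ge\dots\ge x_{(d)}$ be the sorted magnitudes of the entries, and put

$$\tau_j=\Big(\sum_{i\ge j}x_{(i)}^2\Big)^{1/2},\qquad m_j=\frac{\tau_j^2}{x_{(j)}^2},\qquad k(\epsilon)=\#\{j:\tau_j>\epsilon\}.$$

Thus $k(\epsilon)$ entries are needed to approximate $x$ within $\epsilon$, and $m_j$ is the effective number of entries in the tail that starts at $j$. Define

$$N(x,\epsilon)=\frac{k(\epsilon)}{h(\epsilon)}+\max_{j\le k(\epsilon)}\frac{m_j\log(ed/m_j)}{h(\tau_j)}.\tag{1.2}$$

The function $h$, defined in Section 3.1, depends only on the link. It always satisfies $h(r)\ge\gamma^2r^2$, and it equals $\gamma^2r$ for signs with random flips. The first term of (1.2) is the cost of estimating the relevant entries. The second is the cost of locating them, which is paid at the scale $\tau_j$ where they appear.

Our contributions are as follows.

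- We give an algorithm that reaches error $O(\epsilon)$ from $O(N(x,\epsilon))$ measurements, plus a confidence term, for every signal and every link with $\gamma>0$ (Theorem 4.2).
- We recover (1.1) as a special case. Under random flips we improve it to $(s_1+s_2\log(ed/s_2))/(\gamma^2n)$, which is at most of the order of its square. The magnitude threshold drops to order $\sqrt s\log(ed/s)/(\gamma^2n)$, where $s=s_1+s_2$ (Corollary 4.3).
- We prove that, in the standard noise models, (1.2) is necessary for every signal that is not within $\epsilon$ of a 1-sparse vector. This holds even for estimators that know all the sorted magnitudes within a factor of two (Theorem 4.6).

Section 2 discusses earlier work and Section 3 describes the algorithm. Section 4 contains the results and their proofs. Section 5 gives examples and Section 6 concludes.

## 2. Related Work

Plan & Vershynin (2013) introduced the unknown-link model used here. Zhang et al. (2014) obtained sample complexity $O(s\log d/\epsilon^2)$ in it, and Zhu & Gu (2015) removed the logarithm for strong entries with a nonconvex penalty.

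For noiseless signs, the worst-case sample complexity is $s/\epsilon$ up to logarithms (Jacques et al., 2013). Following Friedlander et al. (2021), Matsumoto & Mazumdar (2024a) showed that binary iterative hard thresholding attains it, and Chen & Yuan (2024) treated general quantizers. Matsumoto & Mazumdar (2024b; 2025) extended the analysis to adversarial flips and to a class of monotone links. For logistic noise, their bound matches the lower bounds of Hsu & Mazumdar (2024) up to logarithms. Chen & Maleki (2026) proved the noiseless error bound $\widetilde O(s/n)+O(\tau_{s+1})$ for an arbitrary fixed signal, with $s$ an input of the algorithm. None of these bounds improves when the nonzero entries are large. Several of them hold for all sparse signals simultaneously. Our results, like (1.1), concern a fixed signal.

In linear regression, Ndaoud (2020) reaches the oracle rate for strong signals by iterative thresholding. Sample complexities that depend on the whole magnitude profile have been studied for sparse PCA (Xu et al., 2025).

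We borrow four ideas:

- Gaussian weights that concentrate on the current decision boundary come from Diakonikolas et al. (2018). Zhang et al. (2020) use localization for sparse halfspaces.
- Changing the threshold from round to round, while bounding the number of false coordinates, follows Ndaoud (2020).
- Reusing the sample through a uniform deviation bound follows Friedlander et al. (2021) and Matsumoto & Mazumdar (2024a).
- The stopping rule is a form of the method of Lepski (1991).

To our knowledge, the characterization (1.2), and its attainment without knowledge of the signal or the link, are new.

## 3. The Proposed Method

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $C,c>0$ are universal constants that may change from line to line. We write $z_T$ for $z$ with its entries outside $T$ set to zero. The operator $H_q$ keeps the $q$ entries of largest magnitude. Let

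$$\Phi(m)=m\log(ed/m),\qquad\Phi(0)=0.$$

On $[0,d]$, the function $\Phi$ is increasing and subadditive, $\Phi(m)\ge m$, and $\Phi(m)/m$ is decreasing. Also $\binom dq\le e^{\Phi(q)}$. Note that $1\le m_j\le d-j+1$ whenever $\tau_j>0$, and set $\tau_{d+1}=0$.

### 3.1. Background

The pairs $(u_i,y_i^\circ)\in\mathbb R^d\times\{\pm1\}$ are independent, with $u_i\sim\mathcal N(0,I_d)$ and

$$\mathbb E[y_i^\circ\mid u_i]=\theta(\langle u_i,x\rangle)$$

for an unknown measurable link $\theta:\mathbb R\to[-1,1]$. We observe labels $y_i$ that differ from $y_i^\circ$ in at most $n_0$ places. These places may be chosen by an adversary who sees everything.

For $g\sim\mathcal N(0,1)$ and $b\in(0,1]$, let $\gamma(b)=\mathbb E[\theta(bg)g]$. Our only assumption on the link is $\gamma:=\gamma(1)>0$. With $n_0=0$, this is the setting of Zhu & Gu (2015). Clearly $|\gamma(b)|\le1$, and differentiating the Gaussian density gives

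$$|b\gamma'(b)|=|\mathbb E[\theta(bg)(g^3-2g)]|\le3.\tag{3.1}$$

For $r\in(0,1]$, define

$$\Lambda(r)=\max_{r\le b\le1}\frac{\gamma(b)}{\sqrt b},\qquad h(r)=r\min_{r\le\rho\le1}\rho\,\Lambda(\rho)^2.$$

It follows directly that

$$h(r)/r\text{ is nondecreasing},\qquad \gamma^2r^2\le h(r)\le r^2\Lambda(r)^2\le r,\qquad h(1)=\gamma^2.\tag{3.2}$$

One more quantity enters the confidence term. Call an interval $(2^{-l-1},2^{-l}]$ *competitive at scale $r$* if it contains some $b\in[r,1]$ with $\gamma(b)/\sqrt b\ge\Lambda(2r)/4$. Let $M=M(\epsilon)$ be the largest number of competitive intervals at any one scale $r\in[\epsilon,1/2]$. For every link, $1\le M\le\log_2(2/\epsilon)$.

**Standard models.** In a standard model, $y^\circ$ is $\operatorname{sign}(\langle u,x\rangle+\sigma\zeta)$, flipped independently with probability $p<1/2$. Here $\sigma\ge0$, and $\zeta$ is an independent standard Gaussian or standard logistic variable.

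The distribution function $\Psi$ of $\zeta$ satisfies $2\Psi(z)-1\asymp\min\{z,1\}$ for $z\ge0$. Hence $\gamma(b)\asymp(1-2p)\min\{1,b/\sigma\}$, and

$$h(r)\asymp\frac{(1-2p)^2\,r^2}{(r+\sigma)(1+\sigma)}.\tag{3.3}$$

Up to constants, $\gamma(b)/\sqrt b$ decays geometrically along the dyadic intervals on either side of its maximum on $[r,1]$. Moreover $\Lambda(2r)\asymp\Lambda(r)$. Therefore $M\le C$ in every standard model.

We call the case $\sigma=0$ the *random flip model*. It includes noiseless signs, and it has $\gamma(b)\equiv\gamma$ and $h(r)=\gamma^2r$.

### 3.2. Localized Correlations

For a unit vector $w$ and a bandwidth $b\in(0,1]$, define

$$V=\frac1{nb}\sum_{i=1}^ny_i\,e^{-(b^{-2}-1)\langle u_i,w\rangle^2/2}\,u_i,\qquad A=\frac{\langle V,w\rangle}{b},\qquad G=V-\langle V,w\rangle w.$$

For $b=1$, $V$ is the usual statistic $v=n^{-1}\sum_iy_iu_i$. Let $\bar V,\bar A,\bar G$ be the expectations of these quantities for fixed $(w,b)$, with $y_i^\circ$ in place of $y_i$.

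**Lemma 3.1.** *Let $\alpha=\langle w,x\rangle$ and $\rho=(b^2\alpha^2+1-\alpha^2)^{1/2}$. Then*

$$\bar A=\alpha b\,\frac{\gamma(\rho)}\rho,\qquad\bar G=\frac{\gamma(\rho)}\rho\,(x-\alpha w).$$

*In particular, if $\bar A\neq0$, then $w+b\bar G/\bar A=x/\alpha$, whatever the link is.*

*Proof.* The weight times the standard Gaussian density equals $b$ times the density of $\mathcal N(0,\Sigma)$, where $\Sigma=I-(1-b^2)ww^\top$. Under this law, $Z=\langle u,x\rangle$ has variance $\rho^2$ and $\mathbb E[u\mid Z]=Z\,\Sigma x/\rho^2$. Hence $\bar V=\gamma(\rho)\Sigma x/\rho$. Finally, $\Sigma x=b^2\alpha w+(x-\alpha w)$. □

### 3.3. One-bit Compressed Sensing with Localized Thresholding

Each round of the algorithm tries to halve the error. It selects the most informative bandwidth, forms the estimate suggested by Lemma 3.1, and thresholds it. The threshold admits only as many false coordinates as the next round can afford.

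Below, $\kappa$ is a small universal constant. If no $q$ passes one of the tests, we take $q=1$.

**Algorithm 1.** Input: $(u_i,y_i)_{i\le n}$.

1. Let $q_0$ be the largest $q\in[d]$ with $\Phi(q)\le\kappa n\min\{1,\|H_q(v)\|^2\}$. Set $w_1=H_{q_0}(v)/\|H_{q_0}(v)\|$. The support starts *unlocked*.
2. For $t=1,\dots,\lceil\log_2n\rceil$, with $r_t=2^{-t}$:
   - Among the bandwidths $b=e^{-l/\sqrt n}\ge r_t$, $l=0,1,\dots$, choose one that maximizes $A(w_t,b)/\sqrt b$. Call the maximum $\Gamma_t$.
   - Set $z=w_t+b\,G(w_t,b)/A(w_t,b)$.
   - If the support is unlocked, let $q_t$ be the largest $q\in[d]$ with $\Phi(q)\le\kappa nr_t^2\Gamma_t^2$, and set $T=\{j:|z_j|>r_t/(30\sqrt{q_t})\}$. If $q_t=1$, *lock* the support, so that $T$ never changes again.
   - Set $w_{t+1}=z_T/\|z_T\|$. If this is undefined or $\|w_{t+1}-w_t\|>2r_t$, stop and output $\widehat x=w_t$.
3. Output the last iterate as $\widehat x$.

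The algorithm uses $O(nd\log n+n^{3/2}\log^2n+d\log d)$ arithmetic operations and evaluations of elementary functions.

## 4. Main Results

We first prove the upper bound for general signals and specialize it to strong signals. We then prove the matching lower bound.

### 4.1. Sample Complexity for General Signals

The following lemma controls the localized correlations uniformly. It charges a logarithm only for coordinates outside a fixed set $S$.

**Lemma 4.1.** *Fix $S\subset[d]$, $\beta\in(0,1]$ and $\xi\ge\max\{1,n_0\}$. With probability at least $1-e^{-\xi}$, the following holds for all $F\subset[d]$, all $b\in(\beta/2,\beta]$, and all unit vectors $w$ supported on $S\cup F$ with $\|w-x\|\le b$:*

$$|A-\bar A|+\|(G-\bar G)_{S\cup F}\|\le C\Big(\sqrt{\frac E{nb}}+\frac E{nb}\Big),\qquad E=|S|+\Phi(|F|)+\xi.$$

*If $\beta=1$, then on the same event $\|(v-\gamma x)_{S\cup F}\|\le C(\sqrt{E/n}+E/n)$ for all $F$.*

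*Proof.* Fix $F$, and use the norm

$$|z|_\beta=\beta|\langle z,x\rangle|+\|z-\langle z,x\rangle x\|.$$

Let $\mathcal V$ be the ball of radius 3 in this norm among vectors supported on $S\cup F$. It contains all Euclidean unit vectors with that support, and it contains $w/b$ for every admissible pair $(w,b)$.

Let $\mathcal A\subset\mathcal V$ consist of the vectors $a=\sqrt{b^{-2}-1}\,w$ for admissible $(w,b)$, together with $a=0$ if $\beta=1$. For $(a,z)\in\mathcal A\times\mathcal V$, put

$$f_{a,z}(u)=e^{-\langle a,u\rangle^2/2}\langle u,z\rangle.$$

It suffices to prove

$$\sup_{a,z}\Big|\sum_iy_if_{a,z}(u_i)-n\,\mathbb E[y^\circ f_{a,z}(u)]\Big|\le C(\sqrt{n\beta E}+E).\tag{4.1}$$

Indeed, $z=w/b$ gives the bound for $A$, unit vectors $z\perp w$ give the bound for $G$, and $a=0$ gives the bound for $v$.

*Increments.* Since $s\mapsto e^{-s^2/4}$ is 1-Lipschitz,

$$|f_{a,z}-f_{a',z'}|\le e^{-\langle a,u\rangle^2/2}|\langle u,z-z'\rangle|+\big(e^{-\langle a,u\rangle^2/4}+e^{-\langle a',u\rangle^2/4}\big)|\langle u,a-a'\rangle\langle u,z'\rangle|.$$

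For an integer $\ell\ge2$, the $\ell$th power of each exponential is at most $e^{-\langle a,u\rangle^2/2}$ or $e^{-\langle a',u\rangle^2/2}$. As in Lemma 3.1, integrating against such a weight gives $b\le\beta$ times an expectation under $\mathcal N(0,\Sigma)$.

Here $\Sigma\preceq I$ and $\|\Sigma^{1/2}x\|=\rho\le\sqrt2\beta$. Hence, under this law, any linear form $\langle u,z\rangle$ has standard deviation at most $2|z|_\beta$. By Cauchy–Schwarz and $\mathbb Eg^{2\ell}\le2^\ell\ell!$,

$$\mathbb E|f_{a,z}-f_{a',z'}|^\ell\le\beta\,\ell!\,(CD)^\ell,\qquad D=|a-a'|_\beta+|z-z'|_\beta.\tag{4.2}$$

*Chaining.* Put $K=\sqrt{n\beta/E}$. The families $y^\circ f_{a,z}$ and $(|f_{a,z}|-K)_+$ both satisfy (4.2), and both vanish at $z=0$. For either family, Bernstein's inequality shows that an increment of the centered sum exceeds $CD(\sqrt{n\beta s}+s)$ in absolute value with probability at most $2e^{-s}$.

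The index set lies in a ball of radius 6 in a normed space of dimension at most $2E$. So it has $2^{-l}$-nets of size at most $e^{C(l+1)E}$, for $l=0,1,\dots$. Link each net point to a nearest point of the previous net, and link the first net to a point with $z=0$.

At level $l$, apply the increment bound with $s=C'(l+1)E$, where $C'$ is large. Summing over $l$ shows that, with probability at least $1-e^{-2E}$, both centered processes are uniformly bounded by $C(\sqrt{n\beta E}+E)$.

*Corrupted labels.* Replacing $y^\circ$ by $y$ changes the sum in (4.1) by at most

$$2n_0K+2\sum_i(|f_{a,z}(u_i)|-K)_+.$$

We have $n_0\le E$ and $\mathbb E(|f_{a,z}|-K)_+\le\mathbb Ef_{a,z}^2/K\le C\beta/K$. So this change is also at most $C(\sqrt{n\beta E}+E)$, which proves (4.1).

Finally, a union bound over $F$ has total failure probability at most $\sum_q\binom dqe^{-2\Phi(q)-2\xi}\le e^{-2\xi}\sum_{q\ge0}e^{-q}\le e^{-\xi}$. □

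**Theorem 4.2.** *There are universal constants $\kappa,C_0>0$ with the following property. Let $x$ be any unit vector, let $\theta$ be any link with $\gamma>0$, and let $\epsilon,\delta\in(0,1/2]$. If*

$$n\ge C_0\Big(N(x,\epsilon)+\frac{n_0+\log(M/\delta)}{h(\epsilon)}\Big),\tag{4.3}$$

*then with probability at least $1-\delta$ the output of Algorithm 1 satisfies $\|\widehat x-x\|\le450\,\epsilon$.*

*Proof.* We choose $\kappa$ small and then $C_0$ large. The constants $C$ below depend on neither. Put $\eta=1/90$ and $k=k(\epsilon)$, and let $S$ index the $k$ largest entries of $x$. Thus $\|x_{S^c}\|\le\epsilon$. We repeatedly use the elementary inequality

$$\big\|z/\|z\|-x\big\|\le2\|z-ax\|/a\qquad(a>0).\tag{4.4}$$

**Step 0: the event and the induction.** Call round $t\ge1$ *good* if $\eta r_t\ge\epsilon$. If no round is good, the conclusion is trivial. Since $n\epsilon\ge nh(\epsilon)\ge C_0$, every good $t$ is at most $\log_2n$. Define

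$$B_t=nr_t^2\Lambda(2r_t)^2,\qquad\xi_t=\frac{r_t}\epsilon\big(k+n_0+\log(M/\delta)\big).$$

For good $t$, (3.2) and (4.3) give

$$nh(r_t)\le2B_t,\qquad k\le\xi_t\le\frac{nh(r_t)}{C_0}\le\kappa B_t.\tag{4.5}$$

For each good $t$, apply Lemma 4.1 with the set $S$ and the following dyadic values of $\beta\le1$:

- **(a)** every $\beta\ge r_t$, with $\xi=\xi_t\beta/r_t$;
- **(b)** every $\beta$ such that $(\beta/2,\beta]$ or $(\beta,2\beta]$ is competitive at scale $r_t$, with $\xi=\xi_t$.

The total failure probability is at most

$$\sum_{t\text{ good}}(2+2M)e^{-\xi_t}\le4\delta\sum_{t\text{ good}}e^{-r_t/\epsilon}\le\delta.$$

The rest of the proof is deterministic on the intersection of these events.

Let $(I_t)$ be the statement that the algorithm produces $w_t$ without stopping, that $\|w_t-x\|\le r_t$, and that one of the following holds:

- the support is locked and $T=S$;
- the support is unlocked, $w_t$ has at most $q_{t-1}$ nonzero entries outside $S$, and $\Phi(q_{t-1})\le16\kappa B_t$.

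We prove $(I_1)$, and then show that $(I_t)$ implies $(I_{t+1})$ for good $t$.

**Step 1: initialization.** We have $B_1=n\gamma^2/4$. By event (a) with $t=1$ and $\beta=1$, whenever $|F|\le q$ and $\Phi(q)\le\kappa n$,

$$\|(v-\gamma x)_F\|\le C\sqrt{\Phi(q)/n+\kappa\gamma^2}.\tag{4.6}$$

Let $j=k(\eta)\le k$. Since $jx_{(j)}^2\le1$, we have $m_j\ge\eta^2j$. By (4.3),

$$\Phi(j)\le\eta^{-2}\Phi(m_j)\le\eta^{-2}n\gamma^2/C_0\le\kappa n\gamma^2/4.$$

Now (4.6) gives $\|H_j(v)\|\ge(1-\eta-C\sqrt\kappa)\gamma\ge\gamma/2$. So $j$ passes the initial test. Therefore $q_0\ge j$, and $q_0$ passes it too.

Applying (4.6) to $q_0$ gives

$$\|H_{q_0}(v)\|\le\gamma+C\sqrt\kappa\,\big(\|H_{q_0}(v)\|+\gamma\big).$$

Hence $\|H_{q_0}(v)\|\le2\gamma$ and $\Phi(q_0)\le4\kappa n\gamma^2=16\kappa B_1$. In particular, the right side of (4.6) is at most $\eta\gamma$ for $q=q_0$.

Let $T_0$ and $S_0$ index the $q_0$ largest entries of $v$ and of $x$, respectively. Then $\|x_{S_0^c}\|\le\eta$, and

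$$\|v_{S_0\setminus T_0}\|\le\|v_{T_0\setminus S_0}\|\le2\eta\gamma.$$

So $\|x_{S_0\setminus T_0}\|\le3\eta$ and $\|v_{T_0}-\gamma x\|\le5\eta\gamma$. By (4.4), $\|w_1-x\|\le10\eta\le r_1$. This proves $(I_1)$.

**Step 2: the bandwidth.** Assume $(I_t)$ for a good $t$. Drop the index $t$ from $w,r,B,\Gamma,q$, and write $\Lambda_*=\Lambda(2r)$. The set $F=\operatorname{supp}(w)\setminus S$ satisfies $\Phi(|F|)\le16\kappa B$.

For any $b\in[r,1]$, event (a) applies with $E\le19\kappa Bb/r$. Thus $E/(nb)\le19\kappa r\Lambda_*^2\le1$, and

$$|A-\bar A|/\sqrt b\le C\sqrt{\kappa r/b}\;\Lambda_*\le\Lambda_*/8.\tag{4.7}$$

In Lemma 3.1 we have $\alpha\ge7/8$ and $1-\alpha^2\le r^2$. Hence $b\le\rho\le\min\{\sqrt2b,1\}$, and

$$\frac{\bar A}{\sqrt b}=\vartheta\,\frac{\gamma(\rho)}{\sqrt\rho},\qquad\vartheta=\alpha\sqrt{b/\rho}\in[0.7,1].\tag{4.8}$$

Let $\rho_*\in[2r,1]$ attain the maximum that defines $\Lambda_*$. As $b$ runs over $[r,1]$, $\rho$ increases continuously from below $2r$ to $1$, and $\rho/b$ does not increase. So some bandwidth in the grid has $\rho\in[\rho_*,e^{1/\sqrt n}\rho_*]$.

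For that bandwidth, (3.1) gives $\gamma(\rho)\ge\gamma(\rho_*)-3/\sqrt n$. Also $\gamma(\rho_*)^2\ge B/n\ge C_0/(2n)$ by (4.5), and $n\ge C_0$. For large $C_0$, this bandwidth therefore has $\bar A/\sqrt b\ge\Lambda_*/2$. Together with (4.7) and (4.8), we obtain

$$\tfrac38\Lambda_*\le\Gamma\le2\Lambda(r),\qquad\text{and so}\qquad B\le8nr^2\Gamma^2,\quad\Gamma^2\le4/r.\tag{4.9}$$

From now on, $b$ is the selected bandwidth. By (4.7) and (4.9), it has $\bar A/\sqrt b\ge\Lambda_*/4$. By (4.8), its $\rho$ lies in a competitive interval. Since $b\le\rho\le\sqrt2b$, event (b) covers $b$.

**Step 3: the estimate before thresholding.** Put $\widetilde x=x/\alpha$ and $\Delta=z-\widetilde x$. By Lemma 3.1,

$$\Delta=\frac bA(G-\bar G)-\frac{A-\bar A}A(\widetilde x-w),\qquad\|\widetilde x-w\|\le2b,\qquad A=\Gamma\sqrt b.$$

If the support is locked, let $F'=\emptyset$. Otherwise let $F'$ be any set of at most $q$ coordinates. In the latter case $\Phi(q)\le\max\{\kappa nr^2\Gamma^2,\Phi(1)\}$, and $\Phi(1)\le\Phi(q_{t-1})\le16\kappa B$.

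By (4.5) and (4.9), event (b) applies to $F\cup F'$ with $E\le C\kappa nr^2\Gamma^2\le nb$. Therefore

$$\|\Delta_{S\cup F'}\|\le\frac{C\sqrt b}\Gamma\sqrt{\frac E{nb}}\le C\sqrt\kappa\,r\le\eta r.\tag{4.10}$$

We also have $\|\widetilde x_{S^c}\|\le2\epsilon\le2\eta r$. If the support is locked, it follows that $\|z_T-\widetilde x\|\le3\eta r$, so $\|w_{t+1}-x\|\le r/2$ by (4.4). The stopping rule is not triggered, and $(I_{t+1})$ holds. In Steps 4 and 5, the support is unlocked at the start of the round.

**Step 4: thresholding.** The threshold is $\lambda=3\eta r/\sqrt q$. Every $F'\subset S^c$ of size $q$ has $\|z_{F'}\|\le3\eta r=\lambda\sqrt q$. Consequently

$$|T\setminus S|<q,\qquad\|\Delta_T\|\le\eta r.\tag{4.11}$$

To bound the part of the signal that is discarded, we use the following claim.

> **(★)** If $q<d$, then no $j\le k$ satisfies both $\tau_j\le r$ and $m_j\ge q$.

Indeed, for such a $j$, the maximality of $q$ together with (4.3), (4.5) and (4.9) would give

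$$\kappa nr^2\Gamma^2<\Phi(q+1)\le2\Phi(m_j)\le\frac{2nh(r)}{C_0}\le\frac{32nr^2\Gamma^2}{C_0}.$$

This is false when $C_0\ge32/\kappa$.

Now let $j=k(6\eta r)\le k$, and suppose that $x_{(j)}\le2\lambda$. Then $d\ge m_j>q$ and $\tau_j^2=x_{(j)}^2+\tau_{j+1}^2\le2(6\eta r)^2\le r^2$, contradicting (★). Hence $x_{(j)}>2\lambda$. The entries of $x$ of magnitude at most $2\lambda$ therefore have total norm at most $\tau_{j+1}\le6\eta r$.

Every coordinate $i\notin T$ belongs to at least one of three groups:

- $i\notin S$. On this group $\widetilde x$ has norm at most $2\eta r$.
- $|x_i|\le2\lambda$. On this group $\widetilde x$ has norm at most $12\eta r$.
- $i\in S\setminus T$ and $|x_i|>2\lambda$. Here $|\widetilde x_i|\le2|\Delta_i|$, so the norm is at most $2\eta r$ by (4.10).

With (4.11), this gives $\|z_T-\widetilde x\|\le17\eta r$. By (4.4), $\|w_{t+1}-x\|\le34\eta r\le r/2$, and the stopping rule is not triggered.

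**Step 5: the support.** If $q\ge2$, then by (4.9),

$$\Phi(q)\le\kappa nr^2\Gamma^2\le4\kappa nr^2\Lambda(r)^2=16\kappa B_{t+1}.$$

Together with (4.11), this gives $(I_{t+1})$.

If $q=1$, the support is now locked, and $T\subset S$ by (4.11). Since $m_k\ge1$, (★) gives $\tau_k>r$. Thus $x_{(k)}^2>r^2-\epsilon^2>r^2/4$. As $\|w_{t+1}-x\|\le r/2$, no coordinate of $S$ can vanish in $w_{t+1}$. So $T=S$, and $(I_{t+1})$ holds.

**Step 6: the remaining rounds.** Let $t$ be the first round that is not good, so that $r_t<90\epsilon$. We have proved $\|w_t-x\|\le r_t$. By the stopping rule, all later accepted moves have total length at most $\sum_{l\ge t}2r_l=4r_t$. Hence $\|\widehat x-x\|\le5r_t<450\epsilon$. □

The algorithm does not depend on $\epsilon$, $\delta$ or $n_0$, so the theorem can be applied with the best $\epsilon$ that (4.3) allows.

The term $\log M$ comes from selecting the bandwidth. It is bounded by a constant in the standard models, and by $\log\log_2(2/\epsilon)$ in general. If the algorithm is restricted to the single bandwidth $b=1$, then $\rho=1$ throughout. The same proof then applies with $\Lambda\equiv\gamma$, $h(r)=\gamma^2r^2$ and $M=1$.

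### 4.2. Oracle Rates for Strong Signals

**Corollary 4.3.** *Suppose that $x$ has $s_1$ entries of magnitude at least $\nu$ and $s_2$ other nonzero entries. Put $s=s_1+s_2$ and*

$$K=s_1+s_2\log(ed/s_2)+n_0+\log\big(M(1/n)/\delta\big).$$

*Each of the following holds with probability at least $1-\delta$.*

1. *For any link, if $\nu\ge C\gamma^{-1}\sqrt{\log(ed)/n}$, then $\|\widehat x-x\|\le C\gamma^{-1}\sqrt{K/n}$.*
2. *In the random flip model, if $\nu\ge C\sqrt s\log(ed/s)/(\gamma^2n)$, then $\|\widehat x-x\|\le CK/(\gamma^2n)$.*

*In either case, if $s_2=0$ and $\nu$ exceeds twice the error bound, then the $s$ largest entries of $\widehat x$ identify the support of $x$.*

*Proof.* We have $k(\epsilon)\le s\le K$. If $s_1<j\le k(\epsilon)$, then $m_j\le s_2$ and $\tau_j>\epsilon$, so $\Phi(m_j)/h(\tau_j)\le K/h(\epsilon)$.

For $j\le s_1$, (3.2) gives $\Phi(m_j)/h(\tau_j)\le\log(ed)/(\gamma^2\nu^2)$. In the random flip model, since $m_j\le s$,

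$$\frac{\Phi(m_j)}{h(\tau_j)}=\frac{\sqrt{m_j}\log(ed/m_j)}{\gamma^2x_{(j)}}\le\frac{2\sqrt s\log(ed/s)}{\gamma^2\nu}.$$

Under the respective assumptions on $\nu$, these terms are at most $n/(2C_0)$. So (4.3) holds as soon as $nh(\epsilon)\ge CK$. Take $\epsilon=C\gamma^{-1}\sqrt{K/n}$ in the first case and $\epsilon=CK/(\gamma^2n)$ in the second. The bounds are trivial if $\epsilon>1/2$. The last claim follows from $\|\widehat x-x\|_\infty<\nu/2$. □

Part 1 is (1.1) with $\log d$ replaced by $\log(ed/s_2)$ and with adversarial flips allowed. The single-bandwidth variant gives it without $M$. Zhu & Gu (2015) state (1.1) without a confidence term, but Theorem 4.6 shows that the term $\log(1/\delta)$ cannot be omitted in general.

Part 2 squares the rate. Its magnitude condition is also the weaker of the two, up to constants, whenever $\gamma^2n\ge s\log(ed/s)$.

Theorem 4.2 also covers signals that are not sparse. Fix $s$ and suppose $\epsilon\ge2\tau_{s+1}$. Then $k(\epsilon)\le s$. Every $j\le k(\epsilon)$ satisfies $\tau_j^2\le sx_{(j)}^2+\tau_j^2/4$, so $m_j\le4s/3$. Hence $N(x,\epsilon)\le3\Phi(s)/h(\epsilon)$. In the random flip model this gives, with probability at least $1-\delta$,

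$$\|\widehat x-x\|\le C\min_{1\le s\le d}\Big(\tau_{s+1}+\frac{s\log(ed/s)+n_0+\log(1/\delta)}{\gamma^2n}\Big).$$

This contains the fixed-signal bound of Chen & Maleki (2026), allows noise, and does not require $s$ as an input.

### 4.3. A Matching Lower Bound for Each Signal

In this subsection the model is standard and $n_0=0$. Let $P_x$ be the law of one pair $(u,y)$. We need two lemmas. The first bounds the information in one measurement.

**Lemma 4.4.** *For every unit vector $x_0$ and every $r\in(0,1]$, there is a law $Q$ such that $\mathrm{KL}(P_{x'}\|Q)\le Ch(r)$ for all unit vectors $x'$ with $\|x'-x_0\|\le2r$.*

*Proof.* Under our choices of $Q$, the vector $u$ is standard Gaussian. Flipping a bit with probability $p$ multiplies relative entropy by at most $(1-2p)^2$ (Ahlswede & Gács, 1976). Applying this conditionally on $u$ and using (3.3), we may assume $p=0$.

*Case $\sigma\le r$.* Here $h(r)\asymp r$. If $r\ge1/2$, let $y$ be a fair coin under $Q$. Otherwise take

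$$Q(y\mid u)=\big(1+e^{-y\langle u,x_0\rangle/(4r)}\big)^{-1}.$$

Write $\langle u,x_0\rangle=\alpha Z+Z'$, where $Z=\langle u,x'\rangle$ and $\alpha\in[1/2,1]$. Under $P_{x'}$, the Gaussian variable $Z'$ is independent of $(Z,\zeta)$ and has variance at most $4r^2$. Also $yZ\ge|Z|-2\sigma|\zeta|$. Therefore

$$\mathrm{KL}(P_{x'}\|Q)\le\mathbb E[-\log Q(y\mid u)]\le\mathbb Ee^{-y\langle u,x_0\rangle/(4r)}\le e^{1/8}\,\mathbb Ee^{-|Z|/(8r)}\,\mathbb Ee^{|\zeta|/2}\le Cr.$$

*Case $\sigma>r$.* Take $Q=P_{x_0}$. For $\lambda\in[0,1]$, put $Z_\lambda=\langle u,(1-\lambda)x'+\lambda x_0\rangle/\sigma$, and let $W=Z_1-Z_0$. Both noise distributions satisfy

$$\frac{\Psi'(z)}{\Psi(z)(1-\Psi(z))}\le C(1+|z|),\qquad(1+|z|)\Psi'(z)\le Ce^{-|z|/2}.$$

So the relative entropy conditional on $u$ is

$$\int_{Z_0}^{Z_1}\frac{(\Psi(z)-\Psi(Z_0))\Psi'(z)}{\Psi(z)(1-\Psi(z))}\,dz\le CW^2(1+|W|)\int_0^1e^{-|Z_\lambda|/2}\,d\lambda.$$

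The pair $(W,Z_\lambda)$ is centered Gaussian. Hence $\mathbb E[W^2(1+|W|)\mid Z_\lambda]$ is nondecreasing in $|Z_\lambda|$, and its covariance with $e^{-|Z_\lambda|/2}$ is nonpositive. The standard deviation of $W$ is at most $2r/\sigma\le2$.

If $\sigma\le1/2$, then $\|x'-x_0\|\le1$, so $Z_\lambda$ has standard deviation at least $1/(2\sigma)$ and $\mathbb Ee^{-|Z_\lambda|/2}\le C\sigma$. For larger $\sigma$, we bound this expectation by 1. Altogether,

$$\mathrm{KL}(P_{x'}\|Q)\le C(r/\sigma)^2\min\{\sigma,1\}\le Ch(r).\qquad\square$$

The second lemma measures the spread of the signed permutations of a vector.

**Lemma 4.5.** *Let $Z$ be a uniformly random signed permutation of a unit vector in $\mathbb R^D$ whose largest squared entry is $1/m$. For every unit vector $z$,*

$$\mathbb P\big(\langle Z,z\rangle\ge1/2\big)\le2e^{-cm\log(eD/m)}.$$

*Proof.* Conditionally on the permutation, Hoeffding's inequality gives the bound $e^{-m/8}$. This suffices if $D/m$ is below any fixed constant.

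Otherwise, let $L=\{i:z_i^2>(mD)^{-1/2}\}$, so that $|L|\le\sqrt{mD}$. By Hoeffding's inequality again, the coordinates outside $L$ contribute $1/4$ or more with probability at most $e^{-\sqrt{mD}/32}$.

If the coordinates in $L$ contribute $1/4$ or more, then $m\|Z_L\|^2\ge m/16$. The left side is a sum of numbers in $[0,1]$ sampled without replacement, and its mean is at most $m\sqrt{m/D}$. Chernoff's bound holds for such sums (Hoeffding, 1963, Theorem 4), and gives probability at most $(16e\sqrt{m/D})^{m/16}$.

When $D/m$ exceeds a large constant, both probabilities are at most $e^{-cm\log(eD/m)}$. □

Define the class of signals with the same profile as $x$, up to a factor of two:

$$\mathcal C(x)=\big\{x':\|x'\|=1,\ \tfrac12x_{(j)}\le x'_{(j)}\le2x_{(j)}\text{ for all }j\big\}.$$

**Theorem 4.6.** *There is a universal constant $c_0>0$ with the following property. Consider a standard model, a unit vector $x$, an $\epsilon\in(0,1/2]$ with $k(\epsilon)\ge2$, and $\delta\in(0,1/8]$. Suppose that an estimator, which may depend on $x$ and on the model, has error at most $c_0\epsilon$ with probability at least $1-\delta$ at every $x'\in\mathcal C(x)$. Then*

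$$n\ge c_0\Big(N(x,\epsilon)+\frac{\log(1/\delta)}{h(\epsilon)}\Big).$$

*Proof.* Write $k=k(\epsilon)$. We use the following way of moving inside $\mathcal C(x)$. Let $I,J$ be disjoint sets with $\|x_I\|\ge\|x_J\|>0$. Shrink $x_J$ by a factor in $[1/2,1]$, and enlarge $x_I$ so as to preserve the norm. The second factor is at most $\sqrt2$. By continuity, such a *transfer* can move $x$ by any prescribed distance up to $\|x_J\|/2$.

**Step 1: confidence.** Let $I$ and $J$ index the entries of odd and even rank. Then $\|x_I\|\ge\|x_J\|\ge\tau_2/\sqrt2>\epsilon/\sqrt2$. A transfer gives $x'\in\mathcal C(x)$ at distance $c_1\epsilon$ from $x$, where $c_1\le1/4$ is a small constant.

The squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most $\mathrm{KL}(P\|Q)$. So Lemma 4.4, the triangle inequality and (3.2) give

$$H^2(P_x,P_{x'})\le Ch(c_1\epsilon)\le h(\epsilon)\le1.$$

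If $c_0<c_1/2$, the estimator distinguishes $x$ from $x'$. Le Cam's inequality then yields

$$2\delta\ge\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-2nh(\epsilon)}.$$

Hence

$$nh(\epsilon)\ge\tfrac16\log(1/\delta).\tag{4.12}$$

**Step 2: a general prior.** Suppose that $X=\mu+RZ$ takes its values in $\mathcal C(x)$. Here $\mu$ is fixed, $\epsilon/7\le R\le1$, and $Z$ is as in Lemma 4.5, written in an orthonormal basis of a $D$-dimensional subspace. We claim that

$$nh(R)\ge c\,m\log(eD/m).\tag{4.13}$$

Any two values of $X$ are within $2R$ of each other. By Lemma 4.4, the mutual information between $X$ and the data is at most $Cnh(R)$.

Take $c_0\le1/14$. If a ball of radius $c_0\epsilon$ contains the value $\mu+Rz$, then every value of $X$ in that ball has $\langle Z,z\rangle\ge1/2$. So every such ball has prior mass at most $\pi=2e^{-cm\log(eD/m)}$. Fano's inequality gives

$$(1-\delta)\log(1/\pi)\le Cnh(R)+\log2.$$

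By (4.12) and (3.3), $nh(R)\ge c$. This absorbs the additive constants and proves (4.13).

**Step 3: locating entries.** For $j\le k$, keep the $j-1$ largest entries of $x$ fixed, and apply a random signed permutation to the other $D_j=d-j+1$ entries. Then (4.13) gives

$$nh(\tau_j)\ge c\,m_j\log(eD_j/m_j).\tag{4.14}$$

**Step 4: estimating entries.** We show that $nh(\epsilon)\ge ck$.

If $x_{(k)}<\epsilon/\sqrt k$, then $m_k>k$ and $\tau_k\le\sqrt2\epsilon$. The claim follows from (4.14) with $j=k$, together with (3.3).

Otherwise, form $k'=\lfloor k/2\rfloor$ disjoint pairs among the $k$ largest entries. In each pair, independently and with probability $1/2$, make a transfer of length $\epsilon/(2\sqrt k)$. The displacements are orthogonal. So this prior has the form of Step 2, with $m=D=k'$ and $R=(\epsilon/4)\sqrt{k'/k}\in[\epsilon/7,\epsilon]$. The claim follows from (4.13).

**Step 5: combining the bounds.** Since $m_j\le D_j$, we have $m_j\log(d/D_j)\le j-1\le k$. By Steps 3 and 4, for every $j\le k$,

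$$\Phi(m_j)\le m_j\log(eD_j/m_j)+k\le Cnh(\tau_j).$$

Together with Step 4 and (4.12), this proves the theorem. □

The upper and lower bounds apply to the same class. Indeed, every $x'\in\mathcal C(x)$ has $\tau_j/2\le\tau_j'\le2\tau_j$ and $m_j'\le16m_j$. By (3.3), $N(x',2\epsilon)\le CN(x,\epsilon)$ for $\epsilon\le1/4$. Thus, in every standard model, the sample complexity of $\mathcal C(x)$ is

$$N(x,\epsilon)+\frac{\log(1/\delta)}{h(\epsilon)},$$

up to universal factors in $n$ and $\epsilon$. Algorithm 1 attains it without knowing the class.

## 5. Examples

We evaluate (1.2) for three kinds of signals in the random flip model.

### 5.1. Flat Signals

If $x$ has $s$ entries of magnitude $1/\sqrt s$, then $m_j=s-j+1$ and $\tau_j=\sqrt{m_j/s}$. Hence $N(x,\epsilon)\asymp\gamma^{-2}(s/\epsilon+s\log(ed/s))$. The table compares the available bounds for these signals, at constant confidence and constant flip probability.

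| Result | Noise | Measurements |
|---|---|---|
| Zhu & Gu (2015) | random flips | $s/\epsilon^2+s\log d$ |
| Matsumoto & Mazumdar (2024a) | none | $\frac s\epsilon\log\frac ds\sqrt{\log\frac1\epsilon}+\frac s\epsilon\log^{3/2}\frac1\epsilon$ |
| Matsumoto & Mazumdar (2025) | random flips | $\frac s{\epsilon^2}\log\frac d{\epsilon s}$ |
| Theorems 4.2 and 4.6 | none or random flips | $s/\epsilon+s\log(ed/s)$, optimal for $s\ge2$ |

### 5.2. One Large Entry and Many Small Ones

Let $x$ have $s$ entries of magnitude $\nu\le1/\sqrt{2s}$, and one more entry that carries the remaining norm. For $\epsilon\le\nu\sqrt s/2$,

$$N(x,\epsilon)\asymp\frac1{\gamma^2}\Big(\frac s\epsilon+\frac{\sqrt s\log(ed/s)}\nu\Big).$$

At $\nu=c\sqrt s\log(ed/s)/(\gamma^2n)$, Theorem 4.6 forces an error of order $s\log(ed/s)/(\gamma^2n)$. Raising $\nu$ by a constant factor brings the error down to order $s/(\gamma^2n)$. So the magnitude threshold in part 2 of Corollary 4.3 has the optimal order.

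### 5.3. Geometric Decay

If $x_{(j)}\propto2^{-j}$, then $m_j\le4/3$ and $k(\epsilon)\le\log_2(2/\epsilon)$. Hence

$$N(x,\epsilon)\lesssim\frac{\log(1/\epsilon)+\log d}{\gamma^2\epsilon}.$$

For large $d$, bounds based on the best sparse approximation contain the product of these two logarithms.

## 6. Conclusions

We gave an explicit formula for the number of Gaussian one-bit measurements that a signal needs, and a single efficient algorithm that attains it. The formula separates the cost of estimating entries from the cost of locating them. The upper bound holds for every link with positive correlation, and it is optimal up to constants in the standard models. We do not claim optimality for arbitrary links or for the term that counts adversarial flips.
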